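\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\X{{\cal X}}
\def\D{{\cal D}}
\def\P{{\cal P}}
\def\F{{\cal F}}
\def\Risk{{\cal R}}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}

\title{Rates of convergence of comparison-based forests\\ and hierarchical prototype rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rates of convergence of trees that split each cell into the Voronoi cells of nuclei drawn at random from the data in that cell. We first treat trees of height $h$ with $b$ nuclei per cell, in a metric space of dimension $d$. For $\beta$-H\"older regression and arbitrary feature distributions, they attain the rate $n^{-2\beta/(2\beta+d)}$ when $h<d/(2\beta)$. When $h>d/(2\beta)$, their worst-case rate drops to $n^{-1/(h+1)}$.

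We then turn to the comparison-based random forest of Haghiri, Garreau and von Luxburg, whose published analysis gives only the consistency of an idealized tree. We show that the regression forest itself is minimax optimal when the feature density is bounded above and below on a convex body. Without a condition on the features, its worst-case risk under the best tuning is exactly of order $1/\log n$, in every dimension $d\ge2$. The lower bound also holds for classification with supervised pivots.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a random pair $(X,Y)$, where $X$ ranges over a bounded metric space $(\X,\rho)$ and $Y$ over $[0,1]$. Write $\mu$ for the law of $X$ and $f(x)=\EXP\{Y\mid X=x\}$ for the regression function. An estimate $f_n$, built from $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, has risk
\[
\Risk(f_n)=\EXP\int|f_n(x)-f(x)|^2\mu(dx).
\]
For binary $Y$, it defines the classifier $g_n=\IND_{\{f_n\ge1/2\}}$. The error probability $L(g_n)$ and the Bayes error $L^*$ satisfy \citep[Theorem 2.2]{DGL}
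\begin{equation}
\label{eq:plugin}
\EXP\{L(g_n)\}-L^*\le2\,\EXP\int|f_n(x)-f(x)|\mu(dx).
\end{equation}

For $0<\beta\le1$, let $\D_\beta$ be the class of distributions for which $\mu$ has no atoms and
\[
|f(x)-f(z)|\le\rho(x,z)^\beta,\qquad x,z\in\X.
\]
On the Euclidean cube $[0,1]^d$, the minimax risk over $\D_\beta$ is of order
\begin{equation}
\label{eq:minimax}
n^{-\frac{2\beta}{2\beta+d}},
\end{equation}
and the lower bound already holds for uniform $\mu$ and binary $Y$ \citep{Stone82,Yang,GKKW}.

The Proto-NN rule of \citet{GW} draws nuclei from $\mu$ and averages the labels over their Voronoi cells. Gy\"orfi and Weiss proved that it is universally consistent in every separable metric space. Their argument never bounds the diameter of a cell. It bounds the mean distance between two points of the same cell by the distance from $X$ to its nucleus, which is small because $X$ and the nuclei have the same law. Rates for this rule have since been studied by \citet{GKW} and \citet{BPS}.

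Proto-NN compares a query with every nucleus. A common remedy is to draw only a few nuclei and recurse inside each cell. With two nuclei, called pivots, this is the generalized hyperplane tree of \citet{Uhlmann}, also known as the comparison tree \citep{HGL17}. Multiway versions are used in similarity search \citep{Brin,Chier,ML}. \citet{HGL18} combined comparison trees into the \emph{comparison-based random forest}, which needs no coordinates and no distances, only answers to the question ``is $x$ closer to $a$ than to $a'$?''. The Proximity Forest of \citet{Lucas} is built on the same kind of split.

The statistical cost of this recursion has remained open. \citet{HGL18} proved consistency for an idealized tree, whose pivots are drawn from $\mu$ and whose height is fixed in advance, when $\mu$ has a density on $[0,1]^d$ bounded above and below. Their diameter estimate has an unspecified exponent and does not apply to the algorithm that they run. Both \citet{HGL17} and \citet{HGL18} suggest that the splits adapt to the geometry of the data. Guarantees of that kind are known for random projection trees and for variants of PCA and 2-means trees \citep{DF,VKD,KD}, and the rate \eqref{eq:minimax} is known for Mondrian forests \citep{MGS}. All of these use the linear structure of $\R^d$. To our knowledge, no rate of convergence has been proved for the comparison-based forest.

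We answer the question by applying the argument of Gy\"orfi and Weiss at every level of the tree. Given a cell, the query and the new nuclei are again identically distributed, although the cell may be very irregular. Let $S_{x,r}$ denote the closed ball with center $x$ and radius $r$.

\begin{definition}
\label{def:dim}
The space $(\X,\rho)$ satisfies the \textbf{dimension condition} with exponent $d>0$ if there is $K\ge1$ such that, for all $0<r\le u$, every ball of radius $u$ can be covered by at most $K(u/r)^d$ balls of radius $r$.
\end{definition}

In Section~\ref{sec:tree} we bound the approximation error of the recursive prototype rule under this condition (Theorem~\ref{thm:dist}). The rule keeps the rate \eqref{eq:minimax} below the height $d/(2\beta)$ and loses it above (Theorem~\ref{thm:tree}). In Section~\ref{sec:forest} we treat the comparison-based forest as it is run, with pivots taken from the labeled sample and growth stopped by a leaf size. It attains \eqref{eq:minimax} in the setting of \citet{HGL18} (Theorem~\ref{thm:density}), but its worst-case rate over $\D_\beta$ is $1/\log n$ (Theorem~\ref{thm:worst}). The proofs are in Sections~\ref{sec:ptree} and~\ref{sec:pforest}.

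\paragraph{On the dimension condition.}
Definition~\ref{def:dim} is the covering property behind the Assouad dimension. It holds for bounded subsets of $d$-dimensional normed spaces and for compact $d$-dimensional Riemannian manifolds. It places no restriction on $\mu$. This matters in a recursion, because regularity of $\mu$ need not pass to its restrictions. For example, the height bound of \citet{HGL17} assumes an expansion condition for the data in every cell that the tree might create.

\medskip
Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the space and on the exponents $\beta$ and $s$. Unless stated otherwise, they do not depend on the distribution, on $n$, or on the tuning parameters.

\section{Rates of convergence of Proto-Tree}
\label{sec:tree}

Fix integers $b\ge2$ and $h\ge1$, and put $\P_0=\{\X\}$. To obtain the partition $\P_{t+1}$ from $\P_t$, draw $b$ independent nuclei from $\mu(\cdot\mid A)$ in every cell $A\in\P_t$ of positive measure. Then divide $A$ according to the nearest of these nuclei, with ties resolved by index. The estimate $\tilde f_n(x)$ is the mean of the labels in the cell of $\P_h$ that contains $x$, and is $0$ if there are none. The nuclei are independent of the labeled sample.

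We call this rule Proto-Tree. It has at most $b^h$ cells, and a query is compared with at most $bh$ nuclei. For $h=1$ it is Proto-NN, and for $b=2$ it is the idealized tree of \citet{HGL18}.

The nuclei can be taken from an unlabeled sequence. Each arriving point descends the tree built so far and is stored if it ends in a cell of depth less than $h$. A cell is split once it has stored $b$ points. At most $2b^h$ points are ever stored, and the probability that the next point is stored is non-increasing. After $n$ unlabeled points, the path of $X$ is therefore unfinished with probability at most $2b^h/n$. Stopping there changes the risk by at most that amount.

For $s>0$, define the distortion of a cell and the expected distortion at height $h$ by
\begin{equation}
\label{eq:delta}
\delta(A)=\inf_{z\in\X}\int_A\rho(x,z)^s\mu(dx),\qquad
\delta_h=\EXP\sum_{A\in\P_h}\delta(A).
\end{equation}

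\begin{theorem}
\label{thm:dist}
Let $(\X,\rho)$ be bounded and satisfy the dimension condition with exponent $d$. Then for every $\mu$ and all $b\ge2$, $h\ge1$,
\[
\delta_h\le C\psi_s(b,h),\qquad\text{where}\quad
\psi_s(b,h)=
\begin{cases}
b^{-sh/d}&\text{if }sh<d,\\
(\log b)/b&\text{if }sh=d,\\
1/(bh)&\text{if }sh>d.
\end{cases}
\]
\end{theorem}

In the first regime the bound is governed by the number of cells. In the last it is governed by the number of comparisons. The next theorem shows that this change is real.

\begin{theorem}
\label{thm:tree}
Under the conditions of Theorem~\ref{thm:dist}, every distribution in $\D_\beta$ satisfies
\begin{equation}
\label{eq:treeup}
\Risk(\tilde f_n)\le b^h/n+C\psi_{2\beta}(b,h).
\end{equation}
If $\X=[0,1]^d$ with $d\ge2$, then for all $b$, $h$ and $n$,
\begin{equation}
\label{eq:treelow}
\sup_{\D_\beta}\Risk(\tilde f_n)\ge\frac1{8bh},
\end{equation}
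and, up to constants that may also depend on $h$,
\begin{equation}
\label{eq:phase}
\inf_b\sup_{\D_\beta}\Risk(\tilde f_n)\asymp
\begin{cases}
n^{-2\beta/(2\beta+d)}&\text{if }h<d/(2\beta),\\
n^{-1/(h+1)}&\text{if }h>d/(2\beta).
\end{cases}
\end{equation}
\end{theorem}

Thus, for $h<d/(2\beta)$, recursion reduces the query time $n^{d/(2\beta+d)}$ of Proto-NN to its $h$-th root with no loss in the rate. By \eqref{eq:treelow}, no choice of $b$ and $h$ is minimax optimal unless $bh\ge cn^{2\beta/(2\beta+d)}$. At $h=d/(2\beta)$ the two rates in \eqref{eq:phase} coincide. There our upper bound has an extra logarithmic factor, and we do not know whether it is needed on the cube.

\section{Rates of convergence of comparison-based forests}
\label{sec:forest}

In this section $\X=[0,1]^d$, with the Euclidean metric. We recall Algorithms 1 and 2 of \citet{HGL18}. The parameters are a leaf size $k\ge1$, a subsample size $m\le n$ and a number of trees $T\ge1$.

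Each tree starts from its own random subsample of $m$ points, drawn without replacement. A node with at most $k$ points is a leaf. Any other node draws two distinct pivots uniformly from its points. It sends each point, pivots included, to the child of the nearer pivot, with ties going to the first. This is the \emph{unsupervised} rule, which those authors use for regression. In the \emph{supervised} rule, for binary labels, the pair is uniform among pairs with different labels whenever such pairs exist.

A query $x$ reaches one leaf in each tree. The contents of these $T$ leaves are collected in one list, with repetitions. The estimate $f_n(x)$ is the mean label in this list, so $g_n(x)$ is the majority vote.

\paragraph{Rates under a density condition.}
For the distributions considered by \citet{HGL18}, random pivots cost only a constant factor.

\begin{theorem}
\label{thm:density}
Consider a distribution in $\D_\beta$ such that $\mu$ is supported on a convex body $Q\subseteq[0,1]^d$ and has a density bounded away from zero and infinity on $Q$. There are constants $C_0$ and $C$, which also depend on $Q$ and on the density bounds, such that for $C_0\log n\le k\le n$, $m=n$ and any $T$, the unsupervised forest satisfies
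\[
\Risk(f_n)\le C\left(\frac1k+\Big(\frac kn\Big)^{2\beta/d}\right).
\]
\end{theorem}

The choice $k=\lceil n^{2\beta/(2\beta+d)}\rceil$ gives the minimax rate \eqref{eq:minimax}, with no logarithmic factor.

\paragraph{Rates for arbitrary distributions.}
Without a density condition the forest still converges uniformly over $\D_\beta$, but very slowly.

\begin{theorem}
\label{thm:worst}
Let $\X=[0,1]^d$ with $d\ge2$.
\begin{itemize}
\item[(i)] For every distribution in $\D_\beta$, $1\le k\le n$, $m=n$ and any $T$, the unsupervised forest satisfies
\[
\Risk(f_n)\le C\left(\frac1k+\frac1{\log(2n/k)}\right),\qquad
\EXP\{L(g_n)\}-L^*\le C\left(\frac1{\sqrt k}+\frac1{\log(2n/k)}\right),
\]
where the second bound is for binary $Y$.
\item[(ii)] For all $n,k,m,T$ and either pivot rule, there is a distribution in $\D_\beta$ with binary $Y$ and $|f(X)-1/2|\ge1/4$ a.s.\ such that
\[
\Risk(f_n)\ge\frac c{\log n}\qquad\text{and}\qquad\EXP\{L(g_n)\}-L^*\ge\frac c{\log n}.
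\]
\item[(iii)] For every $\eps>0$ there is one distribution in $\D_\beta$, with $Y=f(X)$ and $\mu$ a mixture of the uniform laws on two segments, such that the unsupervised forest has $\Risk(f_n)\ge c_\eps n^{-\eps}$ for all $n,k,m,T$.
\end{itemize}
\end{theorem}

Taking $k=\lceil\sqrt n\rceil$ in (i), we obtain for the unsupervised forest
\[
\inf_{k,m,T}\ \sup_{\D_\beta}\Risk(f_n)\asymp\frac1{\log n},
\]
and likewise for the excess error probability. For supervised pivots we prove only the lower bound. Part (iii) shows that the forest does not adapt to the intrinsic dimension: its exponent can be arbitrarily close to zero on a fixed one-dimensional support.

The obstruction is a light segment parallel to a heavy one. The bisector of two points on the heavy segment cuts both segments in the same proportion. The light segment therefore keeps its small share of every cell until one of its own points is drawn.

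\section{Proofs for Proto-Tree}
\label{sec:ptree}

We use the following deterministic lemma both here and in Section~\ref{sec:pforest}.

\begin{lemma}
\label{lem:pack}
Assume the dimension condition. Let $A_0\supseteq A_1\supseteq\cdots$ be sets containing $x$, where $A_{t+1}$ is one of the Voronoi cells into which finitely many nuclei in $A_t$ divide $A_t$. Call level $t$ \emph{active at scale} $u$ if two of its nuclei $a,a'$ lie in $S_{x,3u}$ and satisfy $u/2<\rho(a,a')\le u$. Then at most $K48^d$ levels are active at any given scale.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:pack}.}
Let $t$ be active and let $w$ be the nucleus of $A_{t+1}$. One of $a,a'$, call it $z_t$, has $\rho(z_t,w)>u/4$. Every $y\in A_{t+1}$ has $\rho(y,z_t)\ge\rho(y,w)$, and hence $\rho(y,z_t)\ge\rho(z_t,w)/2>u/8$. All later nuclei lie in $A_{t+1}$. So the points $z_t\in S_{x,3u}$ are more than $u/8$ apart, and a ball of radius $u/16$ contains at most one of them. \qed

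\paragraph{Proof of Theorem~\ref{thm:dist}.}
Rescale the metric so that $\diam\X\le1$. Let $X$ be independent of the tree and let $A_t\in\P_t$ be its cell. Let $R_t$ be the distance from $X$ to the nucleus of $A_t$, where any fixed point serves as the nucleus of the root. Then $\delta_t\le\EXP\{R_t^s\}$. Moreover, $\delta_t$ is non-increasing, since dividing a cell cannot increase its total distortion.

Let $\F_t$ be generated by the nuclei drawn in $A_0,\dots,A_{t-1}$ and the indices of the children that $X$ entered. Given $\F_t$, the point $X$ and the $b$ nuclei $a_1,\dots,a_b$ drawn in $A_t$ are independent with common law $\nu=\mu(\cdot\mid A_t)$. For $0<r\le1$, put
\[
\varphi_t(r)=\PROB\{R_t>r\},\qquad
e_t(r)=\PROB\{R_{t+1}>r\mid\F_t\},\qquad
\kappa_t(r)=\EXP\min\{1,b\,e_t(r)\}.
\]

We first prove that
\begin{equation}
\label{eq:kappa}
\sum_{t\ge0}\kappa_t(r)\le C\log(2/r).
\end{equation}
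Let $E_t$ be the event that two of the nuclei drawn in $A_t$ satisfy
\[
\rho(a,a')>r/4\qquad\text{and}\qquad\max\{\rho(X,a),\rho(X,a')\}\le3\rho(a,a').
\]
On $E_t$, level $t$ is active at a dyadic scale in $(r/4,1]$. By Lemma~\ref{lem:pack}, at most $C\log(2/r)$ of the events $E_t$ occur. It thus suffices to show that
\begin{equation}
\label{eq:Et}
\PROB\{E_t\mid\F_t\}\ge\tfrac1{32}\min\{1,b\,e_t(r)\}.
\end{equation}

Suppose that $\nu(S_{z,r/4})\ge1/2$ for some $z$, and put $q=1-\nu(S_{z,r/2})$. Then $e_t(r)\le\PROB\{\rho(X,a_1)>r\mid\F_t\}\le2q$. The event $E_t$ occurs if $X$ and $a_1$ lie in $S_{z,r/4}$ and some other nucleus lies outside $S_{z,r/2}$. This has probability at least
\[
\tfrac14\big(1-(1-q)^{b-1}\big)\ge\tfrac18\min\{1,(b-1)q\},
\]
which gives \eqref{eq:Et}. If there is no such $z$, the longest side of the triangle $X,a_1,a_2$ exceeds $r/4$ with probability at least $1/2$. The three vertices are exchangeable. So, with probability at least $1/6$, the side $a_1a_2$ is a longest side and exceeds $r/4$. Then $E_t$ occurs, and \eqref{eq:Et} holds again.

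Next we relate consecutive levels by the usual covering argument for nearest neighbor distances (cf.\ \citealp{KP}; \citealp[Lemma 6.4]{GKKW}). For $r\le u\le1$, cover the ball of radius $u$ around the nucleus of $A_t$ by at most $K(2u/r)^d$ balls of radius $r/2$. If $X$ lies in one of them, say $B$, and $R_{t+1}>r$, then $B$ contains none of $a_1,\dots,a_b$. Since $\nu(B)(1-\nu(B))^b\le1/b$,
\[
\PROB\{R_{t+1}>r,\ R_t\le u\mid\F_t\}
\le\min\Big\{e_t(r),\frac{K(2u/r)^d}b\Big\}
\le\frac{K(2u/r)^d}b\min\{1,b\,e_t(r)\}.
\]
Therefore
\[
\varphi_{t+1}(r)\le\varphi_t(u)+\frac{K(2u/r)^d}b\,\kappa_t(r).
\]
For $1\le\ell\le t$, apply this inequality $\ell$ times, along the radii $r,r^{(\ell-1)/\ell},\dots,r^{1/\ell},1$. As $\varphi_{t-\ell}(1)=0$ and each $\kappa_i$ is non-increasing in the radius, we get
\begin{equation}
\label{eq:iter}
\varphi_t(r)\le\frac{K2^d\,r^{-d/\ell}}b\sum_{i=1}^\ell\kappa_{t-i}(r).
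\end{equation}

If $sh\le d$, take $\ell=t=h$ and use $\kappa_i\le1$. With $r_0=b^{-h/d}$,
\[
\delta_h\le\int_0^1sr^{s-1}\varphi_h(r)\,dr\le r_0^s+\frac Cb\int_{r_0}^1r^{s-1-d/h}dr\le C\psi_s(b,h).
\]
Only finitely many $h$ are involved, so the constant is uniform in $h$.

If $sh>d$, take $\ell=\lfloor d/s\rfloor+1\le h$. Sum \eqref{eq:iter} over $t\ge\ell$ and apply \eqref{eq:kappa}. Since $s>d/\ell$,
\[
(h-\ell+1)\,\delta_h\le\sum_{t\ge\ell}\EXP\{R_t^s\}\le\frac Cb\int_0^1r^{s-1-d/\ell}\log(2/r)\,dr\le\frac Cb.
\]
The inequality $h-\ell+1\ge h/\ell$ completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:tree}.}
Let $\bar f$ equal the $\mu$-average of $f$ on each cell of $\P_h$. Then
\[
\int|\tilde f_n-f|^2d\mu=\int|\tilde f_n-\bar f|^2d\mu+\int|\bar f-f|^2d\mu.
\]
The average is the best constant on a cell, so the last term has expectation at most $\delta_h$ with $s=2\beta$. Given that a cell $A$ holds $N$ sample points, the mean of $|\tilde f_n-\bar f|^2$ on $A$ is at most $1/(N+1)$. A binomial variable $N$ with parameters $n$ and $q$ satisfies
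\begin{equation}
\label{eq:binom}
\EXP\Big\{\frac1{N+1}\Big\}\le\frac1{(n+1)q}.
\end{equation}
Each cell thus contributes at most $1/n$ to the expectation of the first term, and \eqref{eq:treeup} follows from Theorem~\ref{thm:dist}.

For $0\le p\le1/2$, let $\mu_p$ be the law of
\begin{equation}
\label{eq:segments}
X=(\xi,U,0,\dots,0),
\end{equation}
where $\xi$ is Bernoulli$(p)$ and $U$ is independent of $\xi$ and uniform on $[0,1]$. With $Y=\xi$, the regression function is the first coordinate, and the distribution belongs to $\D_\beta$.

Call a cell a strip if it is defined by an interval of the second coordinate. A nucleus drawn in a strip has $\xi=1$ with probability $p$. If all $b$ nuclei have $\xi=0$, the children are strips. For $p=1/(2bh)$, the cell $A_h$ of $X$ is therefore a strip with probability at least $1/2$. On a strip $A$, every constant has integrated squared error at least $p(1-p)\mu(A)$. This proves \eqref{eq:treelow}.

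Now take $\mu=\mu_0$ and let $Y$ be a fair coin independent of $X$. If the cell of $X$ holds $N$ sample points, the mean squared error at $X$ is at least $1/(4(N+1))$. By Jensen's inequality,
\[
\Risk(\tilde f_n)\ge\frac1{4\big(1+n\,\EXP\{\mu(A_h)\}\big)}.
\]
Here $\EXP\{\mu(A_h)\}$ is the probability that two independent points share a cell. Two points of the same cell stay together only if at most one new nucleus falls between them. By exchangeability, this has probability $2(2b+1)/((b+1)(b+2))\le4/b$. So $\EXP\{\mu(A_h)\}\le(4/b)^h$. Together with \eqref{eq:treelow}, this gives
\[
\sup_{\D_\beta}\Risk(\tilde f_n)\ge c_h\max\big\{1/b,\ \min\{1,b^h/n\}\big\}\ge c_h\,n^{-1/(h+1)}.
\]
The other lower bound in \eqref{eq:phase} is the minimax bound \eqref{eq:minimax}. The upper bounds follow from \eqref{eq:treeup}, with $b=\lceil n^{d/(h(2\beta+d))}\rceil$ in the first case and $b=\lceil n^{1/(h+1)}\rceil$ in the second. \qed

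\section{Proofs for comparison-based forests}
\label{sec:pforest}

Since $\mu$ has no atoms, the sample points are distinct a.s. Each child contains its own pivot, so the trees are finite and no leaf is empty.

We begin by showing that splits are rarely unbalanced. \citet{HGL17} proved this under their expansion condition. In $\R^d$, the cone argument of \citet{Stone77} gives it for every point set.

Partition $\R^d\setminus\{0\}$ into finitely many cones, $\gamma_d$ in number, such that any two vectors of the same cone make an angle below $\pi/3$. One may take $\gamma_1=2$. Translate the cones to the pivot $a'$. If $a$ and $y$ lie in the same cone and $\|y-a'\|\ge\|a-a'\|$, then $\|y-a\|<\|y-a'\|$, so $y$ goes to the child of $a$. Let $W$ be a set of points of the node, with $a'\notin W$. Each cone contains at most $j$ points $a\in W$ whose child would hold at most $j$ points of $W$. Hence, for $a$ uniform on $W$ and every real $j>0$,
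\begin{equation}
\label{eq:cone}
\PROB\{\text{the child of $a$ holds at most $j$ points of $W$}\}\le\gamma_d\,j/|W|.
\end{equation}
In particular, the unsupervised split of a node with $N\ge2$ points satisfies
\begin{equation}
\label{eq:balance}
\PROB\{\text{some child holds at most $j$ points}\}\le\Gamma j/N,\qquad j>0,
\end{equation}
with $\Gamma=4\gamma_d$.

\begin{lemma}
\label{lem:size}
Fix the sample and a query. Let $N_0>\dots>N_\tau$ be the sizes of the nodes on its path, where $N_0\ge k$ and $N_\tau$ is the size of the leaf. Suppose that \eqref{eq:balance} holds at every split on the path, conditionally on the past. Then for $0<\eps\le1$ and $j>0$,
\[
\EXP\{\tau\}\le C\log(2N_0),\qquad
\EXP\sum_{t<\tau}N_t^{-\eps}\le C_\eps k^{-\eps},\qquad
\PROB\{N_\tau\le j\}\le Cj/k,
\]
where $C$ depends only on $\Gamma$, and $C_\eps$ only on $\Gamma$ and $\eps$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:size}.}
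Put $\theta=1-1/(2\Gamma)$. By \eqref{eq:balance}, each split gives $N_{t+1}\le\theta N_t$ with conditional probability at least $1/2$. So for each $i\ge0$, the expected number of $t$ with $k\theta^{-i}<N_t\le k\theta^{-i-1}$ is at most $2$. Summing over $i$ proves the first two bounds. The third is trivial for $j\ge k$. For $j<k$, the event $N_\tau\le j$ requires a split that creates a child with at most $j$ points. Its probability is therefore at most $\EXP\sum_{t<\tau}\Gamma j/N_t\le Cj/k$. \qed

\medskip
To restore the symmetry between the query and the pivots, we introduce the \emph{augmented tree}. This is the unsupervised tree grown on the $n+1$ points $X,X_1,\dots,X_n$ with leaf size $k+1$. Given the unordered set of these points and the augmented tree, $X$ is uniform on the set.

Along the path of $X$, a pivot pair that avoids $X$ is uniform among the pairs of sample points in the node. We may therefore couple the augmented tree with an ordinary unsupervised tree, with $m=n$, so that their paths agree until $X$ is drawn as a pivot. By Lemma~\ref{lem:size} with $\eps=1$,
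\begin{equation}
\label{eq:couple}
\PROB\{\text{$X$ is drawn as a pivot}\}\le C/k.
\end{equation}
Outside this event, the augmented leaf of $X$ consists of the ordinary leaf and $X$ itself.

\begin{lemma}
\label{lem:pool}
Consider the unsupervised forest with $k\le m=n$ and a distribution in $\D_\beta$. Let $B_s$ be the mean of $\|X-X_i\|^s$ over the sample points in the leaf of $X$ in one tree. Then for every $T$,
\[
\Risk(f_n)\le C\big(1/k+\EXP\{B_{2\beta}\}\big),\qquad
\EXP\int|f_n-f|\,d\mu\le C\big(1/\sqrt k+\EXP\{B_\beta\}\big).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:pool}.}
Let $M_j$ be the size of the leaf of $X$ in tree $j$. The forest is the convex combination of the tree estimates with weights $M_j/\sum_iM_i$. Write $f_n(X)-f(X)$ as a noise term, made of the $Y_i-f(X_i)$, plus a bias term, made of the $f(X_i)-f(X)$.

The trees do not use the labels. Given the features and the trees, Jensen's inequality bounds the second moment of the noise term by
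\[
\frac T{\sum_jM_j}\le\frac1T\sum_j\frac1{M_j}.
\]
Let $M'$ be the size of the augmented leaf of $X$. By \eqref{eq:couple}, $\EXP\{1/M_1\}\le C/k+2\,\EXP\{1/M'\}$. By symmetry, $(n+1)\EXP\{1/M'\}$ is the expected number of leaves of the augmented tree. The number of its internal nodes is the sum, over its $n+1$ points, of $\sum_{t<\tau}1/N_t$. By Lemma~\ref{lem:size}, the expected number of leaves is thus at most $1+C(n+1)/k$. Hence $\EXP\{1/M_1\}\le C/k$.

For $q\in\{1,2\}$, the $q$-th power of the absolute bias is at most $\sum_jM_jB^{(j)}/\sum_jM_j$, where $B^{(j)}$ is the value of $B_{q\beta}$ in tree $j$. Condition on $X,X_1,\dots,X_n$. The pairs $(M_j,B^{(j)})$ are then i.i.d.\ with $M_j\le k$. Lemma~\ref{lem:size} gives $\PROB\{M_j\ge ck\}\ge1/2$ for some $c\le1$. By \eqref{eq:binom}, under this conditioning,
\[
\EXP\frac{\sum_jM_jB^{(j)}}{\sum_jM_j}
\le T\,\EXP\{B^{(1)}\}\,\EXP\frac k{k+\sum_{j\ge2}M_j}
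\le\frac2c\,\EXP\{B^{(1)}\}.
\]
Both claims follow. \qed

\paragraph{Proof of Theorem~\ref{thm:density}.}
Intersect all cells with $Q$; they remain convex. Let $N(A)$ be the number of sample points in $A$.

Ellipsoids form a class of finite VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis \citep[see][Theorem 5.1]{BBL}, with probability at least $1-1/n$ every open or closed ellipsoid $E$ satisfies
\[
N(E)\le2n\mu(E)+C\log n,\qquad n\mu(E)\le2N(E)+C\log n.
\]
By the theorem of \citet{John}, a convex body contains an ellipsoid whose concentric dilate by the factor $d$ contains the body. On the same event, therefore, every convex $A\subseteq Q$ satisfies
\begin{equation}
\label{eq:regular}
N(A)\le C\big(n\vol(A)+\log n\big),\qquad n\vol(A)\le C\big(N(A)+\log n\big).
\end{equation}
The complementary event adds at most $C/n$ to $\EXP\{B_{2\beta}\}$, so we fix a sample satisfying \eqref{eq:regular}. Every leaf then has volume and $\mu$-measure at most $Ck/n$. For $d=1$ the theorem now follows from Lemma~\ref{lem:pool}. For $d\ge2$ we prove that
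\begin{equation}
\label{eq:sumdiam}
\EXP\sum_{A\text{ leaf}}\diam(A)^d\le C.
\end{equation}
Then the $d$-th moment of the diameter of the leaf of $X$ is at most $Ck/n$. As $2\beta\le d$, Jensen's inequality and Lemma~\ref{lem:pool} give the theorem.

We need a fact about slabs. Let a convex set $A$ have width $u$ in some direction. It contains, up to its boundary, the two cones that join any orthogonal section to the extreme points in that direction. So each such section has $(d-1)$-volume at most $d\vol(A)/u$, and for an orthogonal slab $H$ of thickness $t$,
\begin{equation}
\label{eq:slab}
\vol(A\cap H)\le d\,(t/u)\vol(A).
\end{equation}

Consider a node $A$ with $N(A)>k$ and diameter $D$. Let $a,a'$ be its pivots and $A_1,A_2$ its children. Applying \eqref{eq:slab} in the direction of a diameter gives $\vol(A\cap S_{a,rD})\le2dr\vol(A)$. By \eqref{eq:regular}, for $0<r\le1$ this ball holds at most $C(rN(A)+\log n)$ points of $A$. Hence
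\begin{equation}
\label{eq:close}
\PROB\{\|a-a'\|\le rD\}\le C(r+1/C_0).
\end{equation}
So there is $c_1>0$ such that, for all large $C_0$, the event $G=\{\|a-a'\|\ge c_1D\}$ has probability at least $1/2$.

Let $\omega(A)$ be the average of $\sup_{x\in A}\langle x,v\rangle$ over unit vectors $v$. This is half the mean width. It is monotone under inclusion, and $cD\le\omega(A)\le D$. Put $e=(a'-a)/\|a'-a\|$. On $G$, every $x$ in the child of $a$ has $\langle a'-x,e\rangle\ge c_1D/2$. It follows that $\langle a'-x,v\rangle\ge c_1D/4$ whenever $\|v-e\|\le c_1/4$. The supremum thus drops by at least $c_1D/4$ on a fixed fraction of the sphere. The same applies to the other child, so for some $c_2>0$,
\begin{equation}
\label{eq:width}
\omega(A_i)\le(1-c_2\IND_G)\,\omega(A),\qquad i=1,2.
\end{equation}

For a small $\lambda>0$, define
\[
F(A)=\vol\big(A+S_{0,\lambda\omega(A)}\big)-\vol(A),
\]
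where the ball is taken in $\R^d$. Steiner's formula \citep[Section 4.2]{Schneider} says that $\vol(A+S_{0,w})-\vol(A)$ is a polynomial in $w$ with nonnegative coefficients, no constant term, and leading term $\vol(S_{0,1})w^d$. In particular,
\begin{equation}
\label{eq:Fdiam}
F(A)\ge c\lambda^d\diam(A)^d.
\end{equation}

Put $w=\lambda\omega(A)$. The sets $A_i+S_{0,w}$ have union $A+S_{0,w}$. They overlap only in a slab of thickness $2w$ around the bisector. By \eqref{eq:slab},
\[
\sum_{i=1}^2\vol(A_i+S_{0,w})\le(1+\zeta)\vol(A+S_{0,w}),\qquad
\zeta=\min\Big\{1,\frac{2d\lambda D}{\|a-a'\|}\Big\}.
\]
Steiner's formula also gives
\[
F(A_i)\le\frac{\omega(A_i)}{\omega(A)}\big(\vol(A_i+S_{0,w})-\vol(A_i)\big).
\]
Combining the last two displays with \eqref{eq:width}, we obtain
\begin{equation}
\label{eq:drift}
F(A_1)+F(A_2)\le(1-c_2\IND_G)F(A)+\zeta\big(F(A)+\vol(A)\big).
\end{equation}
By \eqref{eq:close} with $r=\sqrt\lambda$, we have $\EXP\{\zeta\}\le C(\sqrt\lambda+1/C_0)$. Fix $\lambda$ and $C_0$ so that this is at most $c_2/4$. Then the left side of \eqref{eq:drift} has mean at most $(1-c_2/4)F(A)+\vol(A)$. It never exceeds $2F(A)+\vol(A)$.

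Summing \eqref{eq:drift} directly would cost a factor equal to the depth, so we weight the nodes by their sizes. For $0<\eps<1$, let $\chi=\max_i(N(A)/N(A_i))^\eps$. By \eqref{eq:balance},
\[
\EXP\{\chi\}-1\le\int_1^\infty\eps z^{\eps-1}\frac\Gamma z\,dz=\frac{\Gamma\eps}{1-\eps}.
\]
Fix $\eps$ so that this is at most $c_2/8$. Then $\EXP\{\chi(F(A_1)+F(A_2))\}\le F(A)+2\vol(A)$, and hence
\[
\EXP\sum_{i=1}^2\frac{F(A_i)}{N(A_i)^\eps}\le\frac{F(A)}{N(A)^\eps}+\frac{2\vol(A)}{N(A)^\eps}.
\]
Sum this over the internal nodes. With $N_t(x)$ denoting the node sizes on the path of $x$, Lemma~\ref{lem:size} yields
\[
\EXP\sum_{A\text{ leaf}}\frac{F(A)}{N(A)^\eps}
\le\frac{F(Q)}{n^\eps}+2\int_Q\EXP\sum_{t<\tau(x)}N_t(x)^{-\eps}\,dx\le Ck^{-\eps}.
\]
Every leaf has $N(A)\le k$, so \eqref{eq:sumdiam} follows from \eqref{eq:Fdiam}. \qed

\paragraph{Proof of Theorem~\ref{thm:worst}.}
To prove (i), by Lemma~\ref{lem:pool} and \eqref{eq:plugin} it is enough to show that for every $s>0$,
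\begin{equation}
\label{eq:Bs}
\EXP\{B_s\}\le C\big(1/k+1/\log(2n/k)\big).
\end{equation}
We work in the augmented tree. Let $\nu$ be the uniform law on its $n+1$ points, and define $\delta(A)$ as in \eqref{eq:delta} with $\nu$ in place of $\mu$. By \eqref{eq:couple} and the triangle inequality,
\[
\EXP\{B_s\}\le\frac Ck+2\,\EXP\sum_{A\text{ leaf}}\frac1{\nu(A)}\int_A\int_A\|x-z\|^s\nu(dx)\nu(dz)
\le\frac Ck+C\,\EXP\sum_{A\text{ leaf}}\delta(A).
\]

If $X,a,a'$ are independent with law $\nu(\cdot\mid A)$, then exchangeability gives
\[
\EXP\big\{\|a-a'\|^s\,\IND_{\{aa'\text{ is a longest side of }X,a,a'\}}\big\}
\ge\frac13\EXP\|X-a\|^s\ge\frac{\delta(A)}{3\nu(A)}.
\]
Conditioning on $a\ne a'$, as the algorithm does, can only increase the left side. When $aa'$ is a longest side, the level is active at the dyadic scale of $\|a-a'\|$. By Lemma~\ref{lem:pack}, the sum of $\|a-a'\|^s$ over all such levels on the path of $X$ is at most $C$. The path visits $A$ with probability $\nu(A)$, so
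\[
\EXP\sum_{A\text{ internal}}\delta(A)\le C.
\]

Put $h=\lceil\frac12\log_2(2n/k)\rceil$. For each $t<h$, the total distortion of the leaves of depth at least $h$ is at most that of the internal nodes of depth $t$. Its expectation is therefore at most $C/h$. There are at most $2^h$ other leaves. Their total mass is at most $2^h(k+1)/(n+1)\le C\sqrt{k/n}\le C/h$. This proves \eqref{eq:Bs}.

\medskip
To prove (ii), we may assume that $k\le m$, since larger values of $k$ give the same trees. Let $X$ be as in \eqref{eq:segments}, with $U$ independent of $(\xi,Y)$. For numbers $0<p\le\eta\le1/4$ to be chosen, let
\[
\PROB\{Y=1\}=\eta,\qquad\PROB\{\xi=1\mid Y=1\}=p/\eta,\qquad\PROB\{\xi=1\mid Y=0\}=0.
\]
Then $f=1$ on the segment $\xi=1$, which has mass $p$. On the other segment, $f=(\eta-p)/(1-p)\le1/4$. Extending $f$ affinely in the first coordinate shows that the distribution is in $\D_\beta$.

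Fix a query $x=(1,u,0,\dots,0)$. With each tree we associate its \emph{shadow}: the tree grown on the line by the same rule, from the pairs $(U_i,Y_i)$ of the same subsample, with query $u$. Call the tree \emph{spoiled} if a pivot on the shadow path has $\xi_i=1$. Two pivots with $\xi_i=0$ divide all points according to the second coordinate alone. We may thus couple each tree with its shadow so that, unless it is spoiled, the leaves of $x$ and $u$ hold the same observations.

The length $\tau$ of the shadow path satisfies $\EXP\{\tau\}\le C\log n$. For unsupervised splits this is Lemma~\ref{lem:size}. At a supervised split, apply \eqref{eq:cone} to each label class. With probability at least $1/2$, the child of each pivot holds more than $1/8$ of the points with that pivot's label. In that case one of the two label counts on the path shrinks by the factor $7/8$. This can happen only $C\log n$ times before a single label remains, and from then on the splits are unsupervised. Given the labels and the shadow, each $\xi_i$ equals $1$ with probability at most $p/\eta$. Hence
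\begin{equation}
\label{eq:spoil}
\PROB\{\text{the tree is spoiled}\}\le C(p/\eta)\log n.
\end{equation}

Let $\tilde M$ be the size of the shadow leaf and $\tilde V$ its number of labels $1$. We claim that one can choose $\eta\in[c,1/4]$ and $v\ge ck$ such that
\begin{equation}
\label{eq:claim}
\PROB\{\tilde M\ge v\}\ge7/8,\qquad\EXP\{(\tilde V-\tilde M/3)^+\}\le v/200.
\end{equation}
Every node on the shadow path consists of some number of nearest points to the left of $u$ and some number of nearest points to the right. Read outward from $u$, the labels on each side are independent Bernoulli$(\eta)$ variables.

First take $\eta=1/4$. On each side, let $\sigma_i$ be the sum of the first $i$ labels, and form $\max_{i\ge0}(|\sigma_i-i/4|-i/12)$. Let $Z$ be the sum of these two maxima. By Hoeffding's inequality, each maximum exceeds $z\ge0$ with probability at most $\sum_{i\ge1}2e^{-z/3-i/72}$, so $\EXP\{Z\}\le C$. A node of size $N$ on the path has between $N/6-Z$ and $N/3+Z$ labels $1$. In particular, $(\tilde V-\tilde M/3)^+\le Z$.

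If $Z\le k/12$, every internal node on the path has at least $N/12$ points of each label. By \eqref{eq:cone}, condition \eqref{eq:balance} then holds with $\Gamma=48$ for either pivot rule. Lemma~\ref{lem:size} gives an absolute constant $c_3>0$ such that
\[
\PROB\{\tilde M<c_3k\}\le1/16+\PROB\{Z>k/12\}\le1/16+C/k.
\]
So \eqref{eq:claim} holds with $v=c_3k$ once $k$ is at least some absolute constant $k_0$. For $k<k_0$, take instead $v=1$ and $\eta=1/(400k_0)$. Then $\tilde M\ge1$ and $\EXP\{\tilde V\}\le2k_0\eta=1/200$, which proves the claim.

By \eqref{eq:spoil}, we can choose $p=c/\log n$ so that a tree is spoiled with probability at most $v/(200k)$. Let $M_j$ and $V_j$ be the size of the true leaf of $x$ in tree $j$ and its number of labels $1$. All leaves have at most $k$ points, so
\[
\sum_{j=1}^T\Big(V_j-\frac{M_j}2\Big)
\le-\frac16\sum_{j=1}^T\tilde M_j+\sum_{j=1}^T\Big((\tilde V_j-\tilde M_j/3)^++k\,\IND_{\{\text{tree $j$ is spoiled}\}}\Big).
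\]
By \eqref{eq:claim} and Markov's inequality, with probability at least $3/4$ at least half of the trees have $\tilde M_j\ge v$. The first term on the right is then at most $-Tv/12$. The last sum has mean at most $Tv/100$, so it is below $Tv/12$ with probability at least $0.88$. Thus $f_n(x)<1/2$ with probability at least $1/2$, whereas $f(x)=1$. Integrating over $u$ gives
\[
\Risk(f_n)\ge p/8,\qquad\EXP\{L(g_n)\}-L^*\ge p/2.
\]

\medskip
To prove (iii), fix $0<p\le1/2$, take $\mu=\mu_p$ and $Y=\xi$, and again assume that $k\le m$. The unsupervised shadow is independent of the $\xi_i$. By Lemma~\ref{lem:size}, with probability at least $1/2$ it has both $\tilde M\ge ck$ and $\tau\le C\log n$. Given the shadow and a point of its leaf, the probability that the tree is unspoiled and this point has label $0$ is at least $(1-p)^{2\tau+1}$. Consequently,
\[
\EXP\{1-f_n(x)\}\ge\frac1{Tk}\sum_{j=1}^T\EXP\{M_j-V_j\}\ge c\,(1-p)^{C\log n}\ge c\,n^{-Cp}.
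\]
By Jensen's inequality, $\Risk(f_n)\ge c\,p\,n^{-2Cp}$. It remains to choose $p\le\eps/(2C)$. \qed

\end{document}
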